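\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{mydef}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\dd}{\mathrm{d}}

\title{Optimal Transport between Conditioned Gaussians:\\
Polynomial in the Dimension, Exponential in the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quadratic optimal transport between two distributions obtained by conditioning the standard Gaussian on $\RR^d$ on arbitrary sets of measure at least $\alpha$, given by membership oracles. No convexity or smoothness is assumed. For constant $\alpha$, we show that estimating the Wasserstein distance to within $\varepsilon$ has query complexity $\exp(\varepsilon^{-\Theta(1)})$. The upper bound does not depend on $d$. With a further factor polynomial in $d$, we can transport a given sample at a cost within $\varepsilon$ of the optimum. When the source is the Gaussian itself, we achieve error $\varepsilon\sqrt{\log(e/\alpha)}$ in time polynomial in $d/\alpha$ for each fixed $\varepsilon$. Earlier polynomial-time methods reached only the Knothe--Rosenblatt cost. The algorithm converts a sampled Sinkhorn iteration into a flow with prescribed marginals. The lower bound encodes a hidden matching problem in the two sets, and shows that inverse polynomial accuracy requires $2^{\Omega(d)}$ queries, although both distributions are trivial to sample.
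\end{abstract}

\section{Introduction}

The quadratic optimal transport (OT) problem for two distributions $\mu,\nu$ on $\RR^d$ is
\begin{equation}\label{equ:ot}
W_2(\mu,\nu)^2=\inf_{(X,Y)}\E|Y-X|^2\quad s.t.\quad \law(X)=\mu,\quad \law(Y)=\nu .
\end{equation}
In high dimensions a coupling cannot be written down, so one asks for a procedure that receives $X\sim\mu$ and returns $Y$. Beigi, Etesami, Mahmoody and Najafi \cite{bemn} call this \emph{algorithmic transport}, and ask when a small or optimal cost can be achieved in time polynomial in $d$. Their main example is transport from the standard Gaussian $\gamma$ to $\gamma$ conditioned on a set of measure $\alpha$. This is the task of editing a Gaussian latent code as little as possible, so that it passes a black-box test and has the correct conditional law. It also underlies computational concentration of measure \cite{emm}.

For this example, \cite{bemn} gives an algorithm with expected time $\mathrm{poly}(d/\alpha)$. Its cost approaches that of the Knothe--Rosenblatt coupling, which is at most Talagrand's bound $2\log(1/\alpha)$ \cite{tal}. However, this cost can be far from \eqref{equ:ot}. For the set $\{x_1x_2\cdots x_d>0\}$ it is at least $2/\pi$, while flipping the smallest coordinate when needed costs $O(d^{-2})$. Estimators built from samples target the true optimum, but their general rates suffer from the curse of dimensionality \cite{hr,nr}. Those statistical lower bounds do not cover algorithms that choose their queries, and the \#P-hardness result of \cite{tskn} concerns exponentially small errors. So it has been open whether the optimal cost can be approached in polynomial time, and at what price in the accuracy.

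\paragraph{This work}
We answer both questions for pairs of conditioned Gaussians. The algorithm can evaluate two measurable functions $F,G\colon\RR^d\to[0,1]$, and knows a number $\alpha>0$ with $\int F\,\dd\gamma\ge\alpha$ and $\int G\,\dd\gamma\ge\alpha$. We set
\[
f=\frac{F}{\int F\,\dd\gamma},\qquad g=\frac{G}{\int G\,\dd\gamma},\qquad \mu=f\gamma,\qquad \nu=g\gamma,\qquad \ell=\log(e/\alpha).
\]
Indicator functions give conditioned Gaussians, and general $F,G$ give posteriors with bounded likelihoods. Time is counted in real operations, including elementary functions and Gaussian draws.

\begin{thm}\label{thm:upper}
Let $\varepsilon\in(0,1/2]$ and $Q=\exp(C\ell^3\varepsilon^{-21})$. If $F\equiv1$, so that $\mu=\gamma$, we may instead take $Q=(\alpha\varepsilon)^{-C/\varepsilon^{8}}$.

i) With $Q$ queries and time $O(Qd)$, one can compute $\hat W$ with $\E(\hat W-W_2(\mu,\nu))^2\le\varepsilon^2\ell$.

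ii) For each $\tau\in(0,1/2]$, a randomized algorithm with time $Q\,(d/\tau)^C$ maps $X\sim\mu$ to $Y$ with
\[
\big(\E|Y-X|^2\big)^{1/2}\le W_2(\mu,\nu)+\varepsilon\sqrt\ell,\qquad \TV(\law(Y),\nu)\le\tau .
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $\varepsilon$ be small enough and $d\ge3\varepsilon^{-1/71}$. Any randomized algorithm that estimates $W_2(\mu,\nu)$ to within $\varepsilon$ with probability $2/3$ needs $\exp(c\,\varepsilon^{-1/71})$ queries. This holds even if $F,G$ are indicators of sets of measure at least $1/2$. The same bound holds for the task in Theorem~\ref{thm:upper}~ii) with $\alpha=1/2$ and $\tau=\varepsilon^3$.
\end{thm}

Hence the problem has a polynomial-time approximation scheme but no fully polynomial one. Two limitations should be noted. Our output law is accurate in total variation, whereas that of \cite{bemn} is exact. Also, Theorem~\ref{thm:lower} conditions both marginals, so it leaves open the best dependence on $\varepsilon$ when $\mu=\gamma$.

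\paragraph{From scaling to flows}
Sinkhorn's iteration for the Ornstein--Uhlenbeck kernel with time $\eta$ uses only averages of scalar functions. It can therefore be run by sampling at a cost independent of $d$. Its coupling is a poor transport, because the kernel adds noise of squared length about $2\eta d$. We keep only the curve of marginals that the coupling defines, and follow that curve by a flow. As in rectified flow \cite{lgl,liu}, the flow has the same marginals, and its cost is controlled by the velocity in the continuity equation. The excess cost drops from order $\eta d$ to order $\eta\ell$. The errors that Sinkhorn leaves in the marginals are removed by attaching short extra curves.

\paragraph{Hidden matchings}
If $\mu$ and $\nu$ are nearly equal, mass moves almost for free inside a connected part of their support, and pays a fixed price per unit to cross a gap. This lets $W_2^2$ express a matching problem on a graph with $2^{\Omega(d)}$ vertices. Our graph follows the design of Behnezhad, Roghani and Rubinstein \cite{brr} for local matching algorithms: long chains of rare edges are concealed by several levels of decoy vertices. We give a self-contained analysis by counting pivotal vertices.

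\paragraph{Notation}
The letters $C,c$ denote positive universal constants that may change between occurrences. Integrals with no stated measure are with respect to $\gamma$, and a density $p$ is identified with $p\gamma$. We write $H(p)=\int p\log p$ for a probability density, and $\Ent(r)=\int r\log(r/\!\int r)$ for $r\ge0$.

\paragraph{Outline}
Section~\ref{sec:back} collects background. Section~\ref{sec:curves} bounds the lengths of two families of curves and shows how to follow them. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Background}\label{sec:back}

\paragraph{Gaussian averages}
For bounded $u$, an angle $\phi\in[0,\pi/2]$ and $\xi\sim\gamma$, let
\[
U_\phi u(x)=\E[u(x\cos\phi+\xi\sin\phi)],\qquad V_\phi u(x)=\E[\xi\,u(x\cos\phi+\xi\sin\phi)].
\]
For scalar $u$ we have $|V_\phi u|\le\sup|u|$. The Ornstein--Uhlenbeck semigroup is $P_s=U_\phi$ with $\cos\phi=e^{-s}$. It is symmetric in $L^2(\gamma)$, and $\nabla P_su=(e^{2s}-1)^{-1/2}V_\phi u$. For smooth $u$ we also have $\nabla P_su=e^{-s}P_s\nabla u$. The generator $\mathcal L=\Delta-x\cdot\nabla$ satisfies $\int h\,\mathcal Lu=-\int\nabla h\cdot\nabla u$. We put $R_s(\dd x,\dd y)=\gamma(\dd x)P_s(x,\dd y)$.

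\paragraph{Entropy}
We use the chain rule, data processing, Pinsker's inequality, and the variational bound
\begin{equation}\label{equ:dv}
\E_\lambda h\le\KL(\lambda\,|\,\lambda')+\log\E_{\lambda'}e^h .
\end{equation}
Taking $h$ linear shows that a law $\lambda$ with mean $m$ has $|m|^2\le2\KL(\lambda\,|\,\gamma)$.

\paragraph{Dynamic formulation}
A \emph{curve} is a weakly continuous family of probability densities $\rho_t$, together with vector fields $j_t$, such that
\begin{equation}\label{equ:cont}
\frac{\dd}{\dd t}\int h\rho_t=\int\nabla h\cdot j_t
\end{equation}
holds in integrated form for all smooth bounded $h$ with bounded derivatives. Its length is
\[
\Len=\int\Big(\int\frac{|j_t|^2}{\rho_t}\Big)^{1/2}\dd t .
\]
Length is unchanged by reparameterization and reversal, and adds under concatenation. It is at least the $W_2$ distance between the endpoints \cite[Theorem 8.3.1]{ags}.

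\section{Short Curves and Their Flows}\label{sec:curves}

\paragraph{Rotation curves}
The first family is the trigonometric interpolant of \cite{av}, applied to part of the mass. Its length bound is a dynamic form of Talagrand's inequality, in the spirit of \cite{ov}.

\begin{lem}\label{lem:rot}
Let $p,r\ge0$ be bounded, with $\int(p+r)=1$. Then $\rho_\phi=p+U_\phi r$ and $j_\phi=-V_\phi r$, for $\phi\in[0,\pi/2]$, form a curve from $p+r$ to $p+\int r$. Its length is at most $3\sqrt{\Ent(r)}$.
\end{lem}
\begin{proof}
Let $X,Z\sim\gamma$ be independent. Then so are $x=X\cos\phi-Z\sin\phi$ and $\xi=X\sin\phi+Z\cos\phi$, and $X=x\cos\phi+\xi\sin\phi$. Hence $\int h\,U_\phi r=\E[h(x)r(X)]$. Since $\partial_\phi x=-\xi$, differentiation gives \eqref{equ:cont}.

For fixed $x$, the vector $V_\phi r/U_\phi r$ is the mean of $\xi$ under the law with density $r(x\cos\phi+\xi\sin\phi)/U_\phi r(x)$. We bound its squared norm by twice the relative entropy of this law, and integrate:
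\[
\int\frac{|j_\phi|^2}{\rho_\phi}\le\int\frac{|V_\phi r|^2}{U_\phi r}\le2\int r\log r-2\int U_\phi r\log U_\phi r\le2\,\Ent(r).
\]
The last step is Jensen's inequality. Finally, $\sqrt2\,\pi/2\le3$.
\end{proof}

\paragraph{Entropic curves}
Fix $\eta\in(0,1]$. We call $(a,b)$ a \emph{scaling pair} if $a,b$ are bounded above and away from zero, and $\int aP_\eta b=1$. Then $a(x)b(y)R_\eta$ is a probability measure with marginals $aP_\eta b$ and $bP_\eta a$.

\begin{lem}\label{lem:dual}
For every scaling pair $(a,b)$ and all bounded probability densities $p,p'$,
\[
\int p\log a+\int p'\log b\le\frac{W_2(p,p')^2}{4\eta}+H(p)+H(p').
\]
\end{lem}
\begin{proof}
Let $(X,Y)$ be an optimal coupling of $p,p'$, and write $W=W_2(p,p')$. Put
\[
Z=e^{-\eta/2}(X+Y)/2+\sqrt{1-e^{-\eta}}\,\xi
\]
with $\xi\sim\gamma$ independent, and let $H_Z=\KL(\law(Z)\,|\,\gamma)$. By convexity of $\KL$ and the formula for two Gaussians,
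\[
\KL(\law(X,Z)\,|\,R_{\eta/2})\le H(p)+\frac{e^{-\eta}W^2/4}{2(1-e^{-\eta})}\le H(p)+\frac{W^2}{8\eta}.
\]
Conditioning on $Z$ and using \eqref{equ:dv}, the left side is at least $H_Z+\E\log a(X)-\E\log P_{\eta/2}a(Z)$. The same holds for $Y$ and $b$. Adding the two inequalities gives
\[
\E\log a(X)+\E\log b(Y)\le\frac{W^2}{4\eta}+H(p)+H(p')-2H_Z+\E\log\big(P_{\eta/2}a\cdot P_{\eta/2}b\big)(Z).
\]
The last term is at most $H_Z$ by \eqref{equ:dv}, because $\int P_{\eta/2}a\cdot P_{\eta/2}b=1$.
\end{proof}

The next lemma combines this bound with the classical relation between entropic cost and the current velocity of a Schr\"odinger bridge \cite{cgp,glr}. It holds for every scaling pair, so it applies to an unfinished and inexact Sinkhorn iteration.

\begin{lem}\label{lem:ent}
Let $(a,b)$ be a scaling pair. For $s\in[0,\eta]$ put $A=P_sa$ and $B=P_{\eta-s}b$. Then $\rho_s=AB$ and $j_s=A\nabla B-B\nabla A$ form a curve. With $\mathcal E=\int\rho_0\log a+\int\rho_\eta\log b$,
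\[
W_2(\rho_0,\rho_\eta)^2\le\Len^2\le4\eta\,\mathcal E\le W_2(\rho_0,\rho_\eta)^2+4\eta\big(H(\rho_0)+H(\rho_\eta)\big).
\]
\end{lem}
\begin{proof}
For $0<s<\eta$ the functions $A,B$ are smooth with bounded derivatives, and they are continuous in $L^2(\gamma)$ on $[0,\eta]$. Integrating $\partial_s\rho_s=B\mathcal LA-A\mathcal LB$ by parts gives \eqref{equ:cont}. Moreover,
\[
\frac{\dd}{\dd s}\int AB\log B=\int A\big(\mathcal L(B\log B)-(1+\log B)\mathcal LB\big)=\int\rho_s|\nabla\log B|^2 .
\]
Since $P_\eta b=\rho_0/a$, it follows that $\int_0^\eta\!\int\rho_s|\nabla\log B|^2\,\dd s=\mathcal E-H(\rho_0)\le\mathcal E$. By symmetry the same upper bound holds for $A$. Therefore
\[
\Len^2\le\eta\int_0^\eta\!\!\int\rho_s|\nabla\log B-\nabla\log A|^2\,\dd s\le4\eta\,\mathcal E .
\]
The last inequality in the statement is Lemma~\ref{lem:dual}.
\end{proof}

\paragraph{Following a curve}
Fix $M\ge2/\alpha$ and a function $b\colon\RR^d\to[1/M,M]$ that we can evaluate.

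\begin{mydef}
A function is \emph{simple} if it is built from $F,G,b$ and constants of size at most $M^C$ by a bounded number of the following operations:
\begin{itemize}
\item sums, products and positive parts;
\item reciprocals and logarithms of functions that are at least $M^{-C}$;
\item the averages $U_\phi$ and $V_\phi$.
\end{itemize}
A curve is simple if it has a bounded number of pieces, on each of which $\rho_t,j_t$ are given by such formulas, with constants and angles that are explicit functions of $t$.
\end{mydef}

For example, $f=F/U_{\pi/2}F$ is simple. Rotation curves with simple $p,r$ are simple. So are entropic curves of simple pairs, after the time change $s=\eta\sin^2t$. Indeed, $\dd s/\dd t=2\sqrt{s(\eta-s)}$ cancels the singular factors in $\nabla P_s$ and $\nabla P_{\eta-s}$.

\begin{lem}\label{lem:mc}
At every point, a simple function can be estimated with root mean square error $\iota\in(0,1)$ using $(Md/\iota)^C$ evaluations of $F,G,b$. If no $V_\phi$ occurs, $(M/\iota)^C$ evaluations suffice. The random seed is a list of Gaussian vectors that does not depend on the point.
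\end{lem}
\begin{proof}
Use induction on the formula. Every intermediate function is bounded by $M^C$, and we project its estimate onto its known range. On these ranges the pointwise operations are $M^C$-Lipschitz. Each average is replaced by an empirical mean, whose terms have second moment at most $M^C$ for $U_\phi$ and $M^Cd$ for $V_\phi$. So each operation needs polynomially many estimates of its arguments, at polynomially smaller error, and there are boundedly many operations.
\end{proof}

\begin{pro}\label{pro:sim}
Given a simple curve from $f$ to $g$ and $\tau\in(0,1/2]$, one can map $X\sim\mu$ to $Y$ with
\[
(\E|Y-X|^2)^{1/2}\le\Len+\tau,\qquad\TV(\law(Y),\nu)\le\tau,
\]
using $(Md/\tau)^C$ operations and evaluations of $F,G,b$.
\end{pro}

The algorithm follows a smoothed version of the velocity $j_t/\rho_t$. It adds a very weak diffusion that leaves the marginals unchanged and makes the simulation stable. The proof is in Appendix~\ref{app}.

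\section{The Approximation Scheme}\label{sec:upper}

Section~\ref{sec:sink} finds a scaling pair whose marginals are nearly correct. Section~\ref{sec:assemble} extends its entropic curve to one that runs exactly from $\mu$ to $\nu$.

\subsection{Sinkhorn Iteration with Frozen Samples}\label{sec:sink}

Let $\eta\le1/2$, $\bar f=(1-\eta)f+\eta$ and $\bar g=(1-\eta)g+\eta$. These densities take values in $[\eta,1/\alpha]$. For $b$ bounded above and away from zero, define
\[
a_b=\frac{\bar f}{P_\eta b},\qquad Sb=\frac{\bar g}{P_\eta a_b},\qquad \hat f_b=a_b\,P_\eta(Sb),\qquad D(b)=\KL(\hat f_b\,|\,\bar f).
\]
Here $S$ is one Sinkhorn step, and $(a_b,Sb)$ is a scaling pair with marginals $\hat f_b$ and $\bar g$. As in \cite{awr,leger}, we measure progress by
\[
J(b)=\int\bar f\log a_b+\int\bar g\log b .
\]

\begin{lem}\label{lem:ascent}
We have $J(1)\ge0$, $J(b)\le11\ell/\eta$, and $J(Sb)-J(b)\ge D(b)$.
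\end{lem}
\begin{proof}
First, $J(1)=H(\bar f)\ge0$. Next, $H(\bar f),H(\bar g)\le\ell$, so Lemma~\ref{lem:rot} gives $W_2(\bar f,\bar g)\le6\sqrt\ell$. The upper bound follows from Lemma~\ref{lem:dual} for the pair $(a_b,b)$. Finally,
\begin{align*}
J(Sb)-J(b)&=\KL(\bar g\,|\,bP_\eta a_b)+\KL(\bar f\,|\,\hat f_b)\\
&\ge\KL(\bar g\,|\,bP_\eta a_b)\\
&=\KL\big(a_b(x)Sb(y)R_\eta\,\big|\,a_b(x)b(y)R_\eta\big)&&\text{(the ratio depends only on $y$)}\\
&\ge D(b)&&\text{(data processing).}\qedhere
\end{align*}
\end{proof}

Fix an integer $K\ge1$, and put $\Lambda=1/(\alpha\eta)$, $M=\Lambda^{K+1}$ and $\iota=1/(2KM^2)$. If $b$ has range in $[\Lambda^{-k},\Lambda^k]$, then $Sb$ has range in $[\Lambda^{-k-1},\Lambda^{k+1}]$.

Start from $b_0=1$. Given $b_k$, take the estimator of $Sb_k$ with error $\iota$ from Lemma~\ref{lem:mc}. Draw its seed once and keep it fixed. Let $b_{k+1}$ be the resulting function, clipped to $[\Lambda^{-k-1},\Lambda^{k+1}]$. These functions are evaluated recursively on demand, as in the local simulation of iterative algorithms \cite{pr,zj}.

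\begin{lem}\label{lem:iter}
For $k\le K$, one evaluation of $b_k$ takes $\Lambda^{CK^2}$ queries. If $k$ is uniform in $\{0,\dots,K-1\}$, then $\E D(b_k)\le12\ell/(\eta K)$.
\end{lem}
\begin{proof}
The formula for $S$ contains no $V_\phi$, so each level of the recursion multiplies the cost by $(M/\iota)^C\le\Lambda^{CK}$.

For $b,b'\ge1/M$ we have $|J(b)-J(b')|\le(2M/\alpha)\int|b-b'|$. Hence $\E J(b_{k+1})\ge\E J(Sb_k)-1/K$. Summing over $k$ and using Lemma~\ref{lem:ascent} gives $\sum_{k<K}\E D(b_k)\le11\ell/\eta+1$.
\end{proof}

\subsection{Restoring the Marginals}\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw $b=b_k$ as in Lemma~\ref{lem:iter} and condition on it. Write $\hat f=\hat f_b$, $D=D(b)$ and $W=W_2(\mu,\nu)$. The residuals $r=(\bar f-\hat f)_+$ and $r'=(\hat f-\bar f)_+$ have the same mass $\sigma$, and $\sigma\le\min(1,\sqrt D)$ by Pinsker's inequality. We concatenate four simple curves:
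\begin{enumerate}
\item from $f$ to $\bar f$, the curve $(1-\eta)f+U_\phi(\eta f)$;
\item from $\bar f$ to $\hat f$, the curve $\min(\bar f,\hat f)+U_\phi r$, followed by the reversal of $\min(\bar f,\hat f)+U_\phi r'$;
\item from $\hat f$ to $\bar g$, the entropic curve of $(a_b,Sb)$;
\item from $\bar g$ to $g$, the reversal of $(1-\eta)g+U_\phi(\eta g)$.
\end{enumerate}
If $F\equiv1$, then $\bar f=1$, and we use the reversal of $U_\phi\hat f$ as the second curve.

By Lemma~\ref{lem:rot}, curves 1 and 4 have length at most $3\sqrt{\eta\ell}$ each. For curve 2, the bound $r\le1/\alpha$ gives $\Ent(r)\le\sigma\log\frac1{\alpha\sigma}$. Since $\int_{\hat f<\bar f}\hat f\log(\bar f/\hat f)\le\sigma$, we also have
\[
\Ent(r')\le\int_{\hat f>\bar f}\hat f\log\frac{\hat f}{\bar f}+\sigma\log\frac1{\alpha\sigma}\le D+\sigma\ell+\sigma\log\frac1\sigma\le D+2\ell D^{1/4}.
\]
So curve 2 has length at most $6(D+2\ell D^{1/4})^{1/2}$. If $F\equiv1$, its length is at most $3\sqrt{H(\hat f)}=3\sqrt D$.

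Let $\lambda$ be the total length of curves 1, 2 and 4. Then $|W_2(\hat f,\bar g)-W|\le\lambda$. Also $H(\hat f)\le D+\ell$ and $H(\bar g)\le\ell$. Put $\mathrm{err}=2\lambda+\sqrt{4\eta(2\ell+D)}$. Lemma~\ref{lem:ent} shows that the whole curve has length at most $W+\mathrm{err}$, and that the quantity $\mathcal E$ of curve 3 satisfies
\[
\big|\sqrt{4\eta\mathcal E}-W\big|\le\mathrm{err}.
\]
Averaging over $b$ and using Jensen's inequality,
\[
\E\,\mathrm{err}^2\le C\big(\eta\ell+\E D+\ell\,(\E D)^{1/4}\big),
\]
where the last term is absent if $F\equiv1$. Take $\eta=c\varepsilon^2$. Take $K=\lceil C\ell\varepsilon^{-10}\rceil$ in general, and $K=\lceil C\varepsilon^{-4}\rceil$ if $F\equiv1$. By Lemma~\ref{lem:iter}, in both cases $\E\,\mathrm{err}^2\le\varepsilon^2\ell/4$, and $\Lambda^{CK^2}$ is at most the stated $Q$.

i) The constant $\mathcal E=U_{\pi/2}(\hat f\log a_b+\bar g\log Sb)$ is simple and involves no $V_\phi$. Let $\hat{\mathcal E}$ estimate it with error $\varepsilon^2/16$, and output $\hat W=(4\eta\hat{\mathcal E}_+)^{1/2}$. Then $\E(\hat W-\sqrt{4\eta\mathcal E})^2\le4\eta\,\E|\hat{\mathcal E}-\mathcal E|\le\varepsilon^2/4$. Minkowski's inequality gives the claim.

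ii) Apply Proposition~\ref{pro:sim} to the whole curve with accuracy $\min(\tau,\varepsilon/2)$, and average over $b$ by Minkowski's inequality.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Section~\ref{sec:tree} defines two hidden Markov processes on a tree that are hard to tell apart. Section~\ref{sec:graph} turns them into random graphs with different matching costs. Section~\ref{sec:embed} places the graphs in Gaussian space. The auxiliary notation is independent of the previous sections. Throughout, $k$ is a large integer, and
\[
p=\frac1{8k^2},\qquad\theta=\frac p6,\qquad N=2^k,\qquad\Delta=k^{50},\qquad r=\lceil80\log_2k\rceil,\qquad\xi=k^{-20}.
\]

\subsection{A Game on a Tree}\label{sec:tree}

The set of states is $\Sigma=\mathbb Z_{2k}\times\{+,-\}$. The \emph{depth} of $(i,s)$ is the cyclic distance from $i$ to $0$. Let $\Sigma_j$ be the set of states of depth at least $j$. The state $(0,s)$ has \emph{label} $s$, and all other states have a blank label.

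Let $\sigma_0(i,s)=(i+1,s)$. Let $\sigma_1$ agree with $\sigma_0$, except that $\sigma_1(k-1,s)=(k,-s)$. Thus the two labelled states lie on different cycles of $\sigma_0$, and on the same cycle of $\sigma_1$.

Fix $\sigma\in\{\sigma_0,\sigma_1\}$. Consider a forest with countably many left roots and right roots, in which each vertex has countably many children on the opposite side. States $a_u$ are assigned with independent randomness as follows.
\begin{itemize}
\item Roots have uniform states.
\item Each vertex $u$ has a mark $J_u$, equal to each of $1,\dots,k$ with probability $p$, and to $\infty$ otherwise.
\item A child $v$ of $u$ receives a message $a'_v$. If the depth of $a_u$ is at least $J_u$, the message is a fresh uniform element of $\Sigma_{J_u}$. Otherwise $a'_v=a_u$.
\item The child has a bit $E_v$, equal to $1$ with probability $\theta$. Its state is $a_v=\sigma^{E_v}(a'_v)$ if $u$ is on the left, and $a_v=\sigma^{-E_v}(a'_v)$ if $u$ is on the right.
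\end{itemize}
All random choices, including one element of every $\Sigma_j$ for every $v$, are drawn in advance. So it makes sense to change one variable and recompute the states below it. In each move, a player explores a root or a child of an explored vertex, and sees its label.

\begin{lem}\label{lem:tree}
For any player with $q$ moves, the laws of the transcript under $\sigma_0$ and $\sigma_1$ are within $2q^22^{-k}$ in total variation.
\end{lem}
\begin{proof}
We may assume that the player is deterministic. Call $v$ \emph{$i$-sensitive} if the transcript is not the same for all ways of overwriting $a_v$ by an element of $\Sigma_i$. This event does not depend on $E_v$. Call $v$ \emph{$i$-pivotal} if in addition $a_v\in\Sigma_i$. Equivalently, $a_v\in\Sigma_i$, and some such overwriting changes the label of a vertex explored in the actual run.

Let $T_i$ be the expected number of $i$-pivotal vertices. Pivotal vertices are explored, so $T_0\le q$. We show that $T_i\le T_{i-1}/2$ for $1\le i\le k$.

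Call $u$ \emph{deep} if $a_u\in\Sigma_i$ and $J_u\ge i$. All its messages then lie in $\Sigma_i$. A child $v$ of a deep vertex is \emph{active} if replacing $a'_v$ by some element of $\Sigma_i$ changes an explored label. An active child with $E_v=0$ is $i$-pivotal. An active child with $E_v=1$ is called an \emph{exit}. Let $X$ be the number of exits.

\emph{Exits are rare.} Consider the event that $v$ has a deep parent and is $(i-1)$-sensitive. It holds whenever $v$ is an exit, it is independent of $E_v$, and it implies that $v$ is $(i-1)$-pivotal. Summing over $v$ gives
\begin{equation}\label{equ:exit}
\E X\le\theta\,T_{i-1}.
\end{equation}

\emph{Branching is rare.} Let $u$ be $i$-pivotal. Then $J_u>i$, since otherwise neither its label nor its messages would depend on $a_u\in\Sigma_i$. So $u$ is deep. Overwriting $a_u$ changes its messages only within $\Sigma_i$, so $u$ has an active child.

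Form a forest $\mathcal F$ by joining each $i$-pivotal vertex to its active children, with each exit represented by a separate leaf. All leaves of $\mathcal F$ are exits. Hence $\mathcal F$ has at most $X$ roots, and at most $X$ vertices with two or more children.

\emph{Unbranched paths are short.} Suppose that $u$ is $i$-pivotal and has exactly one active child $v$. Change $J_u$ to $i$. Then $u$ stays deep, and we claim that $v$ stays active.

The messages of $u$ change within $\Sigma_i$, so no previously explored label outside the subtree of $v$ changes. If none changes inside that subtree either, then the run is the same, and the explored labels still depend on $a'_v\in\Sigma_i$. Otherwise, the first vertex whose label changes is explored in both runs, and restoring the old message changes its label back. This proves the claim.

The modified outcome does not depend on the original value of $J_u$. Therefore
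\[
p\cdot\Pr(u\text{ is $i$-pivotal with one active child})\le\Pr(u\text{ is deep},\ J_u=i,\ u\text{ has an active child}).
\]
A vertex counted on the right is not $i$-pivotal, so its active child is an exit or a root of $\mathcal F$. There are at most $2X$ such vertices. Together with \eqref{equ:exit}, this gives
\[
T_i\le(1+2/p)\,\E X\le(3\theta/p)\,T_{i-1}=T_{i-1}/2 .
\]

\emph{Comparison.} The only property of $\sigma$ used so far is that it changes depth by at most one. So $T_{k-1}\le2q2^{-k}$ also holds in the hybrid process that uses $\sigma_1$ for the first $t$ generations and $\sigma_0$ afterwards. Passing from hybrid $t-1$ to hybrid $t$ overwrites some states of generation $t$, with old and new values in $\Sigma_{k-1}$. If this changes an explored label, then the ancestor of that vertex in generation $t$ is $(k-1)$-pivotal. Summing over $t\le q$ finishes the proof.
\end{proof}

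\subsection{Two Random Graphs}\label{sec:graph}

The \emph{type} of a vertex $u$ is the set $\Sigma_{J_u}$ if the depth of $a_u$ is at least $J_u$, and is $\{a_u\}$ otherwise. Types of the first kind are called \emph{decoys}. The type determines the label. Let $\pi$ be the law of the type of a root. A uniform element of a type drawn from $\pi$ is uniform in $\Sigma$. For types $A,B$, define
\[
\kappa(A,B)=\frac{4k}{|A||B|}\sum_{a\in A,\,b\in B}\Big((1-\theta)1\{b=a\}+\theta\,1\{b=\sigma(a)\}\Big).
\]
Then $\kappa\le4k$, and $\kappa$ has $\pi$-average one in each argument. In the game, a child of a left vertex of type $A$ has type $B$ with probability $\pi(B)\kappa(A,B)$. The symmetric statement holds for right vertices.

Our graph has a copy of $\{0,1\}^k$ on each side, with independent types drawn from $\pi$. Given the types, a left vertex $u$ and a right vertex $v$ are joined by an independent Poisson number of edges, with mean $\Delta\kappa(u,v)/N$. Each edge has an independent uniform colour in $\{0,1\}^r$.

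A left vertex has supply $s_u=2$ if its label is $+$, and $s_u=1$ otherwise. A right vertex has demand $d_v=2$ if its label is $-$, and $d_v=1$ otherwise.

The \emph{route} of an edge $e=(u,v)$ is the sequence $z_i(e)=(v_1,\dots,v_i,u_{i+1},\dots,u_k)$, for $0\le i\le k$. Two distinct edges \emph{conflict} if they have the same colour and $z_i(e)=z_j(e')$ for some $|i-j|\le2$. An edge \emph{survives} if it has no conflict.

For fixed $i$ and $z$, the pairs $(u,v)$ with $z_i=z$ form a \emph{rectangle}: a product set of $N$ pairs, whose longer side has at least $\sqrt N$ vertices. A \emph{graph query} asks either for the label of a vertex, or for all edges in a rectangle, with their colours and the labels of their endpoints.

\begin{lem}\label{lem:graph}
For any algorithm making $q\le2^{k/5}$ graph queries, the laws of the transcript under $\sigma_0$ and $\sigma_1$ are within $o(1)$ in total variation.
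\end{lem}
\begin{proof}
Assume that the algorithm is deterministic. A pair is \emph{covered} once it lies in a queried rectangle. A vertex is \emph{touched} once its label is revealed.

We define an ideal way to answer queries. Each newly covered pair receives a Poisson$(\Delta/N)$ number of uniformly coloured edges. The process aborts if the total number of edges exceeds $2q\Delta$. It also aborts unless the endpoints of the new edges on the longer side are distinct and untouched. Otherwise it obtains labels from the game. An untouched vertex that is queried, or is an endpoint on the shorter side, becomes a root. Each endpoint on the longer side becomes a child of the other endpoint.

At most $n=5q\Delta$ vertices are touched. By Chebyshev's inequality and a union bound, the probability of aborting is at most
\[
\frac1{q\Delta}+q\,\frac{\Delta n+\Delta^2}{\sqrt N}=o(1).
\]
By Lemma~\ref{lem:tree}, the two ideal transcripts are within $2n^22^{-k}=o(1)$ of each other.

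Now fix a transcript without an abort. Let $P_0$ be the probability of its edge outcomes when $\kappa\equiv1$, and let $I$ be the indicator that the types agree with its labels. Taking expectations over independent types, its ideal and real probabilities are
\[
P_0\,\E\Big[I\prod_e\kappa(e)\Big]\qquad\text{and}\qquad P_0\,\E\Big[I\prod_e\kappa(e)\cdot\exp(-\Xi)\Big],\qquad \Xi=\frac\Delta N\sum_{(u,v)\text{ covered}}(\kappa(u,v)-1).
\]
Condition on the types of the touched vertices. Every pair with an untouched endpoint contributes zero to the conditional mean of $\Xi$. So this mean is at most $4k\Delta n^2/N=o(1)$. By Jensen's inequality, the real probability is at least $1-o(1)$ times the ideal one, uniformly over such transcripts. Hence the real and ideal laws are within $o(1)$.
\end{proof}

\begin{lem}\label{lem:flow}
With probability $1-o(1)$, the total supply and the total demand are both within $\xi N$ of $(1+\frac1{4k})N$, and the following holds.

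i) Under $\sigma_1$, there are weights $x_e\ge0$ on the surviving edges, whose sum at each vertex is at most its supply or demand, with $\sum_ex_e\ge(1+\frac1{4k}-\xi)N$.

ii) Under $\sigma_0$, there is a function $\psi$ from vertices to $[0,3]$, changing by at most $1$ along each edge, with $\sum_us_u\psi(u)-\sum_vd_v\psi(v)\ge(1+\frac1{2k}-\xi)N$.
\end{lem}
\begin{proof}
With probability $1-o(1)$, the frequency of each type on each side is within $N^{-1/3}$ of its probability. This gives the first statement.

i) Let $a_j=\sigma_1^j(0,+)$, so that $a_{2k}=(0,-)$. Set $y(a,b)=1$ if $(a,b)=(a_j,a_{j+1})$ for some $0\le j<2k$, or if $a=b\notin\{a_1,\dots,a_{2k-1}\}$. Set $y(a,b)=0$ otherwise. The row sums of $y$ are the supplies, and its column sums are the demands.

For types, let $\bar y(A,B)$ be $4k$ times the average of $y$ on $A\times B$. Then $\bar y\le\min(4k,\kappa/\theta)$. The $\pi$-averages of $\bar y$ over $B$ and over $A$ are the supply of $A$ and the demand of $B$, respectively.

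Give each edge the weight $\bar y/(\Delta\kappa)\le1/(\theta\Delta)$. Given the type of a vertex, the total weight at that vertex has mean equal to its supply or demand. Its variance is at most $2/(\theta\Delta)+16k^2/N=O(k^{-48})$.

The edges that can conflict with a given edge lie in $5(k+1)$ rectangles. Given all types and that edge, the other edges still form the same Poisson process. So the edge fails to survive with probability at most $5(k+1)\cdot4k\Delta\,2^{-r}=O(k^{-28})$.

Remove the weights of the edges that do not survive, and then reduce weights at overloaded vertices. The expected shortfall from the total supply is $O(k^{-24}N)$. Markov's inequality finishes the proof.

ii) Let $\mathcal A$ be the set of left vertices whose type is a single state of sign $+$. Let $\mathcal B$ be the set of right vertices whose type is such a state or a decoy. Since $\sigma_0$ preserves signs, all neighbours of $\mathcal A$ lie in $\mathcal B$.

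Put $\psi=3$ on $\mathcal A$ and $\psi=1$ on the other left vertices. Put $\psi=2$ on $\mathcal B$ and $\psi=0$ on the other right vertices. Then $\psi$ changes by one along each edge. Let $p'\le kp=\frac1{8k}$ be the probability of a decoy. Up to $o(\xi N)$, the sum in the statement equals
\[
N\Big[1+\frac1{4k}+2\Big(\frac{1-p'}2+\frac1{4k}\Big)-2\cdot\frac{1+p'}2\Big]\ge N\Big(1+\frac1{2k}\Big).\qedhere
\]
\end{proof}

\subsection{From Graphs to Gaussian Space}\label{sec:embed}

We work in the unit cube of dimension $d_0=1+r+k\le2k+1$. We map it to $\RR^{d_0}$ by applying the Gaussian quantile function $\Phi^{-1}$ to each coordinate, which carries volume to $\gamma$. Let $w=k^{-3}$. The derivative of $\Phi^{-1}$ is at least $1$ everywhere, at most $2/w$ on $[w,1-w]$, and at most $6$ on $[1/4,1/3]$. Transport costs are always measured after this map.

Let $I_0=[w,\frac12-w]$, $I_1=[\frac12+w,1-w]$ and $I_*=[w,1-w]$. For a bit string $z$, put $Z(z)=\prod_jI_{z_j}$. Let $t_i=\frac14+2iw$, $T_i=[t_i,t_i+3w]$ and $t_*=t_{k+1}+3w$. The set $S$ is the union of the following boxes:
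\begin{itemize}
\item for each left vertex, $L_u=T_{-1}\times I_*^r\times Z(u)$;
\item for each right vertex, $R_v=[t_*+\frac w{12},\,t_*+\frac w{12}+3w]\times I_*^r\times Z(v)$;
\item for each surviving edge $(u,v)$ of colour $\mathsf c$, its \emph{wire}, formed by the boxes $T_i\times Z(\mathsf c)\times H_i$ for $0\le i\le k+1$. Here $H_i$ is the smallest box containing $Z(z_{i-1})$ and $Z(z_i)$, with $z_{-1}=u$ and $z_{k+1}=v$;
\item the \emph{bulk} $[\frac13,1-w]\times I_*^{r+k}$, whose volume is $V_*\ge0.6$.
\end{itemize}
Two wire boxes either meet or are at distance at least $w$. If boxes of two different edges meet, those edges conflict. So the components of $S$ are the bulk, the boxes $R_v$, and the sets formed by one $L_u$ and its wires.

After the map, two components are at distance at least $w$, unless they belong to the endpoints of a surviving edge. In that case they are at distance at least
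\[
h=\Phi^{-1}(t_*+w/12)-\Phi^{-1}(t_*)\in[w/12,\,w/2].
\]
With $\delta=k^{-130}$, define
\[
F=1_S-\delta\sum_vd_v1_{R_v},\qquad G=1_S-\delta\sum_us_u1_{L_u}.
\]
Their integrals $Z_F,Z_G$ are both $V_*(1+O(k^{-2}))$. The boxes $L_u,R_v$ have a common volume $V=\Theta(w/N)$. Put $\omega=\delta VNh^2/V_*=\Theta(k^{-139})$, which does not depend on the graph.

\begin{lem}\label{lem:cost}
On the event of Lemma~\ref{lem:flow},
\[
W_2(\mu,\nu)^2\ge\omega\Big(1+\frac1{2k}-O(k^{-2})\Big)\ \text{ under }\sigma_0,\qquad W_2(\mu,\nu)^2\le\omega\Big(1+\frac1{4k}+O(k^{-2})\Big)\ \text{ under }\sigma_1 .
\]
\end{lem}
\begin{proof}
In both cases $|Z_F-Z_G|\le2\xi\delta VN$.

\emph{Lower bound.} Extend $\psi$ to $S$ so that it is constant on components and zero on the bulk. Since $w^2\ge3h^2$, all points $x,y$ of the image of $S$ satisfy $|x-y|^2\ge h^2(\psi(x)-\psi(y))$. Hence
\[
W_2(\mu,\nu)^2\ge h^2\int\psi\,\dd(\mu-\nu)\ge\frac{h^2}{Z_F}\Big(\int\psi\,(F-G)-3|Z_F-Z_G|\Big).
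\]
Now apply Lemma~\ref{lem:flow}~ii).

\emph{Upper bound.} We relay mass along each wire in small steps. Let $n=k^{20}$. For a surviving edge $e=(u,v)$ of colour $\mathsf c$, list the following boxes in order:
\begin{enumerate}
\item the box $L_u$;
\item the boxes $[t_i,t_i+w]\times Z(\mathsf c)\times Z(z_{i-1})$, for $0\le i\le k+1$;
\item the slab $[t_*-\frac wn,\,t_*]\times Z(\mathsf c)\times Z(v)$;
\item the slab $[t_*+\frac w{12},\,t_*+\frac w{12}+\frac wn]\times Z(\mathsf c)\times Z(v)$;
\item the box $R_v$.
\end{enumerate}
Except for the two slabs, any two consecutive boxes lie in a common box of $S$. Split each of these $k+4$ transitions into $n$ steps by linear interpolation of the boxes. Every listed box has volume at least $V/(6n2^r)$. So does every interpolated box, because a product of affine side lengths is log-concave.

Put a uniform measure of mass $\delta Vx_e$ on each box, and couple each measure to the next by the coordinatewise affine map. The total cost, divided by $\delta Vx_e$, is at most
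\[
(k+4)\,n\cdot\frac{4d_0}{w^2n^2}+\Big(h+\frac{12w}n\Big)^2=h^2\big(1+O(k^{-6})\big).
\]
Let $m$ be the sum, over all edges, of the densities of these measures other than the first and the last. The edges that contribute at a given point share a vertex, so their weights sum to at most $2$. Thus $m\le C\delta\,kn^22^r=O(k^{-9})$, and so $m\le\min(F,G)$.

Add up all these couplings, together with the identity coupling of $\min(F,G)-m$. The marginals of the result are
\[
\min(F,G)+\delta\sum_{e=(u,v)}x_e1_{L_u}\le F\qquad\text{and}\qquad\min(F,G)+\delta\sum_{e=(u,v)}x_e1_{R_v}\le G .
\]
Divide by $\max(Z_F,Z_G)$. We obtain a partial coupling of $\mu,\nu$ that misses mass $O(\xi\delta VN)$. The support has squared diameter at most $4d_0/w^2=O(k^7)$, so any completion adds cost $O(\xi k^7\delta VN)=O(\omega k^{-7})$. Since $\sum_ex_e\le(1+\frac1{4k}+\xi)N$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
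Take $k=\lfloor\varepsilon^{-1/71}\rfloor$. By Lemma~\ref{lem:cost}, with probability $1-o(1)$, the distances under $\sigma_0$ and $\sigma_1$ lie on opposite sides of a fixed interval of length $\Theta(\sqrt\omega/k)=\Theta(k^{-70.5})$. This is much larger than $\varepsilon$. So an estimator distinguishes the two cases with advantage $1/3-o(1)$.

A query to $F$ or $G$ can be answered by $O(k)$ graph queries. A point in some $L_u$ or $R_v$ needs one label, and a point in the bulk needs nothing. Any other point has its first coordinate in at most two intervals $T_i$. Round its last $k$ coordinates to a string $z$. An edge whose $i$-th box would contain the point has $z_{i-1}=z$ or $z_i=z$, so four rectangle queries find all such edges. If there are several, they conflict and none survives. If there is one, $5(k+1)$ further queries decide whether it survives. By Lemma~\ref{lem:graph}, the estimator needs $\Omega(2^{k/5}/k)$ queries.

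To obtain sets, add one coordinate $y$ and replace $F$ by the indicator of
\[
\{(x,y):\ \text{the fractional part of }n'\Phi(y)\text{ is less than }F(x)\},
\]
where $n'$ is a large integer. Do the same for $G$. This set has measure $Z_F\ge1/2$. Under the conditioned Gaussian, $x\sim\mu$, and $\lfloor n'\Phi(y)\rfloor$ is uniform and independent of $x$. Couple this law to $\mu\otimes\mathcal N(0,1)$ by keeping these two variables equal. Both laws have density at most $2$, so the cost of this coupling tends to zero as $n'\to\infty$, uniformly in $F$. Common independent Gaussian coordinates do not change $W_2$. Hence the gap persists for large $n'$, and we can pad the dimension to any $d\ge2k+2$.

Finally, suppose we have a transport algorithm with $\tau=\varepsilon^3$. Generate its inputs by rejection sampling. Keep the first $d_0$ coordinates of input and output, and project the output onto the image of $I_*^{d_0}$. The root mean square displacement is then at most $W_2(\mu,\nu)+O(\varepsilon)$, and at least $W_2(\mu,\nu)-O(\sqrt{\tau k^7})$. The displacement is bounded by $O(k^{3.5})$, so $\mathrm{poly}(k)$ independent runs estimate $W_2(\mu,\nu)$ to within $O(\varepsilon)$. This also distinguishes the two cases, and the same bound follows.
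\end{proof}

\section{Discussion and Open Questions}

\begin{enumerate}
\item Is there a fully polynomial scheme when $\mu=\gamma$? Our hard instances use gaps in the supports of both marginals, which a Gaussian source does not allow.
\item For constant $\alpha$, the logarithm of the query complexity lies between $\varepsilon^{-1/71}$ and $\varepsilon^{-21}$, up to constants. We have not optimized either exponent. What is the right one?
\item With two conditioned marginals, our running time is quasi-polynomial in $1/\alpha$ for fixed $\varepsilon$. Can it be made polynomial, as it is for a Gaussian source?
\item Can the output law be made exactly $\nu$, while keeping a nearly optimal cost and polynomial expected time?
\end{enumerate}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{pro:sim}]
Parameterize the curve by $[0,1]$, so that $\rho_t,|j_t|\le M^C$. Let $\iota=\tau/4$ and $n=\lceil4/(\alpha\tau)\rceil$. We will choose $s$, then $\beta$, then a step size $\delta$, each as a small enough power of $\tau/(Md)$. Define
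\[
v_t=\frac{e^{-s}P_sj_t}{P_s\rho_t+\iota},\qquad m_t=v_t+\beta\,\nabla\log(P_s\rho_t+\iota).
\]
By the Gaussian formulas for the derivatives of $P_s$, the fields $v_t$, $\nabla\log(P_s\rho_t+\iota)$ and $m_t$ are bounded by $R$ and $R$-Lipschitz, where $R=(M/(s\iota))^C$.

\emph{An ideal procedure.} Given $X\sim\mu$, proceed as follows.
\begin{enumerate}
\item Draw $Z_0\sim P_s(X,\cdot)$.
\item Solve $\dd Z_t=(m_t(Z_t)-\beta Z_t)\,\dd t+\sqrt{2\beta}\,\dd B_t$ on $[0,1]$.
\item Draw up to $n$ proposals $y\sim P_s(Z_1,\cdot)$, accepting each with probability $G(y)$. Let $Y$ be the first accepted proposal, or the last proposal if none is accepted.
\end{enumerate}
Put $\bar\rho_t=(P_s\rho_t+\iota)/(1+\iota)$. Applying \eqref{equ:cont} to $P_sh$ gives
\[
\frac{\dd}{\dd t}\int h\bar\rho_t=\int\nabla h\cdot v_t\,\bar\rho_t=\int(\beta\mathcal Lh+m_t\cdot\nabla h)\,\bar\rho_t .
\]
This is the Fokker--Planck equation of step 2. By the superposition principle \cite{tre}, a weakly continuous probability solution with integrable coefficients is the family of marginals of a weak solution of the SDE. That solution is unique because the drift is Lipschitz. So the SDE carries $\bar\rho_0$ to $\bar\rho_t$.

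Our $Z_0$ has density $P_sf\le(1+\iota)\bar\rho_0$. Hence $Z_t$ has density at most $P_s\rho_t+\iota$. In particular, $\law(Z_1)$ is within $\iota$ of $P_sg$ in total variation. Started from $P_sg$, step 3 with unlimited proposals returns exactly $\nu$, by the symmetry of $P_s$. The probability that $n$ proposals all fail is
\[
\int P_sg\,(1-P_sG)^n\le\frac1\alpha\sup_{u\in[0,1]}u(1-u)^n\le\frac1{\alpha n}.
\]
Thus $\TV(\law(Y),\nu)\le\tau/2$.

For the cost, the Cauchy--Schwarz inequality gives $|P_sj_t|^2\le P_s\rho_t\cdot P_s(|j_t|^2/\rho_t)$. Hence $\E|v_t(Z_t)|^2\le\int|j_t|^2/\rho_t$. The variables $X$ and $Z_t$ have densities at most $M^C$, so their $L^2$ norms are at most $M^C\sqrt d$. By Minkowski's inequality,
\[
(\E|Y-X|^2)^{1/2}\le\Len+2\big(sM^C\sqrt d+\sqrt{2snd}\big)+\beta\big(R+M^C\sqrt d\big)+\sqrt{2\beta d}.
\]
Choose $s$, and then $\beta$, so that this is at most $\Len+\tau/2$.

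\emph{Discretization.} We use Girsanov's theorem as in \cite{ccl}. On a step $[t_0,t_0+\delta]$, let $\bar m(z)$ be the average of $m_t(z)$ with weights proportional to $e^{\beta t}$. By sampling $t$ and arguing as in Lemma~\ref{lem:mc}, we obtain an estimate $\hat m(z)$ with $|\hat m|\le R$ and root mean square error $\delta$, at cost $(Rd/\delta)^C$. The algorithm replaces step 2 by the updates
\[
z\ \mapsto\ e^{-\beta\delta}z+\frac{1-e^{-\beta\delta}}\beta\,\hat m(z)+\sqrt{1-e^{-2\beta\delta}}\,\xi .
\]
These are the grid values of the SDE in which $m_t(Z_t)$ is replaced by $m_t(Z_{t_0})+(\hat m-\bar m)(Z_{t_0})$. The two drifts differ by a bounded amount. Conditioning on $X$ and the seeds, Girsanov's theorem bounds the relative entropy of the ideal path law with respect to the modified one by
\[
\frac1{2\beta}\int_0^1\big(R^2\,\E|Z_t-Z_{t_0}|^2+\delta^2\big)\,\dd t\le\frac{(Rd)^C\,\delta}\beta .
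\]
Here $t_0$ is the grid point before $t$, and the expectation is under the ideal law.

Let $\hat Y$ be the output of the algorithm. By Pinsker's inequality, the laws of $(X,Y)$ and $(X,\hat Y)$ are within $\tau'=((Rd)^C\delta/\beta)^{1/2}$ in total variation. Since $|\hat m|\le R$, we have $\E|\hat Y-X|^4\le(Rnd)^C$ for every $\delta$. A maximal coupling then gives
\[
\E|\hat Y-X|^2\le\E|Y-X|^2+\big(\tau'(Rnd)^C\big)^{1/2}.
\]
Choose $\delta$ so that $\tau'\le\tau/2$ and the last term is at most $\tau^2/4$. Both claims follow, and the total cost is $(Md/\tau)^C$.
\end{proof}

\end{document}
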